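# On the Area under the Double Descent Peak in Ridgeless Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sharp lower bound on the double descent peak that needs no assumption on the rank, the dimension or the moments of the features. Let $\mathcal E(n)$ be the expected test error that label noise of variance at least $\sigma^2$ causes in ridgeless regression with $n$ samples. We show that every nonvanishing feature map into a separable Hilbert space and every input distribution satisfy
$$\sum_{n\ge1}\frac{\mathcal E(n)}{n}\ \ge\ \frac{\pi^2}{6}\,\sigma^2 .$$
Up to signs, histogram regression is the only case of equality. The choice of features can therefore move and widen the peak, but its area on a logarithmic axis has a universal minimum. For $p$ features, we deduce that the smallest possible height of the peak is $(1+o(1))\pi^2\sigma^2/(6\log p)$, and that on this scale the area is the only obstruction to keeping the curve below a given profile. We also locate the area in terms of the inverse Christoffel function of the features, with high probability and for every least squares solution. The inequality extends to ridge regression and to subsampling from an arbitrary fixed data set.

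## 1 Introduction

The test error of an unregularized model often rises and falls again as the sample size or the model size passes the point where the training data can just be fitted (Belkin et al., 2019). For linear regression, this double descent peak has been computed for Gaussian features, for features with independent components and for shallow random feature models (Belkin et al., 2020; Hastie et al., 2022; Mei & Montanari, 2022). Tuned regularization can remove it (Nakkiran et al., 2021), and specially designed feature distributions can produce many peaks (Chen et al., 2021).

Holzmüller (2021) asked whether a better feature map can avoid the peak. Building on Mourtada (2022), he showed that with $n$ samples and $p$ features, the error due to label noise is at least
$$\sigma^2\,\frac{\min\{n,p\}}{|n-p|+1},\tag{1}$$
provided that the feature matrix almost surely has full rank. He also showed that histogram regression violates (1). This leaves open what is true of *all* feature maps. Existing lower bounds are each subject to at least one of the following restrictions:

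1. They assume full rank. This fails for histograms, for locally supported bases, for many discrete input distributions and for random ReLU networks.
2. They become vacuous as $p/n\to\infty$, and thus say nothing about kernels. This applies to (1), to Muthukumar et al. (2020), and to the trade-off between training and test error of Ghosh & Belkin (2023).
3. They concern special features, such as independent subgaussian coordinates (Bartlett et al., 2020) or kernels of Sobolev type (Rakhlin & Zhai, 2019; Haas et al., 2023; Li et al., 2024).

We show that all three restrictions disappear if one measures the peak by its area. After fixing the setting in Sections 2 and 3, we make the following contributions:

- In Section 4, we prove that the area under the noise error, plotted against $\log n$, is at least $\pi^2\sigma^2/6$. We determine all cases of equality. They are the histograms, so the known counterexample to (1) is the extremal case of a law without rank assumptions.
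- In Section 5, we determine where this area lies. In general there is no single interpolation threshold $n=p$. Each input $x$ has its own threshold $\ell(x)$, and the area is distributed like $\ell(x)$. This holds with high probability and for every rule that selects a least squares solution.
- In Section 6, we find the smallest peak that $p$ features can achieve. Its height is asymptotically $\pi^2\sigma^2/(6\log p)$, whereas full rank forces a height of at least $\sigma^2p$.

Our starting point is the use of leverage scores and exchangeability in Mourtada (2022). That argument applies Jensen's inequality at one sample size. We follow the leverage scores across all sample sizes, and the main new ingredient is a sharp two-point inequality for the trigamma function (Lemma C.2). Comparing the ridgeless variance with a ridge variance is a known device (e.g. Li et al., 2024), and the reduction of arbitrary solutions to whitened features is the "ideal interpolator" argument of Muthukumar et al. (2020). In spirit, our inequality resembles the sensitivity integral of Bode (1945), by which suppressing disturbances at some frequencies amplifies them at others.

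All proofs are given in the appendix.

## 2 Setting and Notation

Let $(x,y),(x_1,y_1),(x_2,y_2),\dots$ be i.i.d. with distribution $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is any measurable space. The training set of size $n$ consists of the first $n$ indexed pairs, and $x\sim P_X$ is the test input. If $\mathbb Ey^2<\infty$, the target function is $f^*(x)=\mathbb E(y\mid x)$, and the excess risk of a function $f$ is
$$\mathcal R(f):=\mathbb E_x\,(f(x)-f^*(x))^2 .$$

**Notation.** We write $A^\top$ for the adjoint, $A^+$ for the Moore–Penrose pseudoinverse and $\preceq$ for the semidefinite order. A scalar added to an operator stands for a multiple of the identity. $\mathrm{Bin}(n,q)$ denotes a binomial random variable, and $\log$ is the natural logarithm.

## 3 Regression with (Random) Features

Let $\phi:\mathcal X\to\mathcal H$ be a measurable map into a real Hilbert space. We allow $\mathcal H=\mathbb R^p$ as well as the feature space of a kernel. The map $\phi$ does not depend on $n$. Put $z=\phi(x)$ and $z_i=\phi(x_i)$, and define
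$$Z_n:\mathcal H\to\mathbb R^n,\quad v\mapsto(\langle z_i,v\rangle)_{i\le n},\qquad K_n:=Z_nZ_n^\top,\qquad S_n:=Z_n^\top Z_n .$$
For $\lambda\ge0$, ridge regression predicts
$$f_{n,\lambda}(x)=\sum_{i=1}^nL_i(x)\,y_i,\qquad L(x):=(K_n+\lambda)^+Z_nz .$$
The case $\lambda=0$ is ridgeless regression, that is, the least squares solution of minimum norm. We drop $\lambda$ from the notation when it is zero.

As in Holzmüller (2021), we study the part of the error that is caused by label noise:
$$\mathcal E(n,\lambda):=\mathbb E\,\mathrm{Var}\big(f_{n,\lambda}(x)\mid x,x_1,\dots,x_n\big)\in[0,\infty].$$
It satisfies $\mathcal E(n,\lambda)\le\mathbb E\,\mathcal R(f_{n,\lambda})$, with equality if $f^*=0$. All lower bounds below therefore apply to the expected excess risk for every target. For a random feature map that is independent of the data, they can be applied conditionally on the map and then averaged.

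The hat matrix, the leverage score of the first sample and the degrees of freedom are
$$H_n(\lambda):=K_n(K_n+\lambda)^+,\qquad h_n(\lambda):=H_n(\lambda)_{11}\in[0,1],\qquad \mathrm{df}_n(\lambda):=\operatorname{tr}H_n(\lambda).$$
By symmetry, $\mathbb Eh_n(\lambda)=\mathbb E\,\mathrm{df}_n(\lambda)/n$. Moreover, $\mathrm{df}_n(0)=\operatorname{rank}Z_n$.

## 4 An Area Law

Since $1/n\approx\log(n+1)-\log n$, we call $\sum_n\mathcal E(n)/n$ the *area* under the noise curve. We need two definitions.

**Definition 1 (Potential).** For $h\ge0$, let
$$\Psi(h):=\sum_{j=0}^\infty\frac{h^2}{(1+jh)^2}.$$

For $h>0$, this is the trigamma function at $1/h$. It is increasing and convex, with $\Psi(1)=\pi^2/6$ and $h\le\Psi(h)\le\pi^2h/6$ on $[0,1]$ (Lemma C.1).

**Definition 2 (Histogram features).** The features are of *histogram type* if there are countably many pairwise orthogonal nonzero vectors $v_j$ such that $z\in\{\pm v_1,\pm v_2,\dots\}$ almost surely.

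If all signs are positive, ridgeless regression with such features averages the labels in the cell $\phi^{-1}(v_j)$ that contains the test input. It predicts zero on empty cells.

**Theorem 3 (Main result).** *Let $\sigma>0$ and assume:*

- *(INT) $\mathbb Ey^2<\infty$,*
- *(NOI) $\mathrm{Var}(y\mid x)\ge\sigma^2$ almost surely,*
- *(SEP) $\mathcal H$ is separable.*

*Then, for all $\lambda\ge0$ and $1\le n<N$,*
$$\sum_{m=n}^{N-1}\frac{\mathcal E(m,\lambda)}m\ \ge\ \sigma^2\Big(\mathbb E\Psi(h_n(\lambda))-\mathbb E\Psi(h_N(\lambda))\Big),\tag{I}$$
$$\sum_{m=n}^{\infty}\frac{\mathcal E(m,\lambda)}m\ \ge\ \sigma^2\,\mathbb E\Psi(h_n(\lambda)).\tag{II}$$
*In particular, if $z\ne0$ almost surely, ridgeless regression satisfies*
$$\sum_{m=1}^{\infty}\frac{\mathcal E(m)}m\ \ge\ \frac{\pi^2}6\,\sigma^2.\tag{III}$$
*Moreover:*

- *If (NOI) is an equality and the features are of histogram type, then (I), (II) and (III) are equalities.*
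- *If $z\neq0$ almost surely and (III) is an equality, then the features are of histogram type.*

The constant has a simple explanation. A single sample has leverage one, and its leverage decreases as further samples arrive. Each decrease creates noise error. We show that the cheapest way down is through the values $1,\frac12,\frac13,\dots$, at the costs $1,\frac14,\frac19,\dots$

Assumption (SEP) covers all finite-dimensional models, including random ReLU networks and their finite-width tangent kernels, as well as all continuous kernels on $\mathbb R^d$. It cannot be dropped: as noted by Holzmüller (2021), the Kronecker delta kernel has no noise error for nonatomic inputs.

For ridge regression, (II) with $n=1$ gives the sharp lower bound $\sigma^2\,\mathbb E\Psi\big(\|z\|^2/(\|z\|^2+\lambda)\big)$ on the total area. For larger $n$, it says that noise which has been fitted must show up in the test error at that sample size or later.

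**Corollary 4 (Training error).** *Under the assumptions of Theorem 3, suppose that ridgeless regression on $n$ samples has expected mean squared training error at most $(1-\delta)\sigma^2$, where $\delta\in(0,1]$. Then*
$$\sum_{m\ge n}\frac{\mathcal E(m)}m\ge\sigma^2\Psi(\delta).$$

Unlike the trade-off of Ghosh & Belkin (2023), this does not involve the number of features. In particular, the whole area $\pi^2\sigma^2/6$ is still to come at every sample size at which the model interpolates.

The proof of (I) uses only exchangeability. It therefore also applies to learning curves obtained by subsampling a given data set.

**Corollary 5 (Fixed data sets).** *Let $N\ge2$ arbitrary nonzero feature vectors span a space of dimension $r$, and let their labels carry independent noise of variance at least $\sigma^2$. Let $\widehat{\mathcal E}(m)$ be the noise error of ridgeless regression that is trained on a uniformly random subset of size $m$ and tested on a uniformly random remaining point. Then*
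$$\sum_{m=1}^{N-1}\frac{\widehat{\mathcal E}(m)}m\ \ge\ \frac{\pi^2}6\,\sigma^2\Big(1-\frac rN\Big).$$

## 5 Where is the Peak?

Theorem 3 concerns expectations and the minimum-norm solution. One might suspect that the area comes from rare ill-conditioned training sets, or that another least squares solution avoids it. We now rule out both possibilities for finite-dimensional features, and we locate the area.

Assume

- (MOM) $\mathcal H=\mathbb R^p$ and $\mathbb E\|z\|^2<\infty$,

and put $\Sigma:=\mathbb Ezz^\top$. We define the *local threshold*
$$\ell(x):=\phi(x)^\top\Sigma^+\phi(x).$$
This is the inverse Christoffel function, whose supremum governs the stability of least squares (Cohen et al., 2013). Its mean is $\operatorname{rank}\Sigma$, which is $p$ if no feature is redundant. For a histogram, $1/\ell(x)$ is the probability of the cell of $x$.

A *least squares rule* measurably selects, for each $m$, a minimizer $\hat f_m$ of $\sum_{i\le m}(y_i-f(x_i))^2$ among the functions $f=\langle\beta,\phi(\cdot)\rangle$. The selection may be nonlinear in the labels and may use knowledge of $P$.

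**Theorem 6 (Location of the area).** *Assume (INT), (NOI) and (MOM), and let $(\hat f_m)$ be any least squares rule.*

*(a) If $z\ne0$ almost surely, then for all $N\ge2$,*
$$\sum_{m=1}^{N-1}\frac{\mathbb E\,\mathcal R(\hat f_m)}m\ \ge\ \frac{\pi^2}6\,\sigma^2\Big(1-\frac pN\Big).$$

*(b) Let $1\le n<N$ and $0<\varepsilon\le1/2$. With probability at least $1-e^{-\varepsilon^4n}$ over the inputs $X=(x_i)_{i\ge1}$,*
$$\sum_{m=n}^{N-1}\frac{\mathbb E\big(\mathcal R(\hat f_m)\mid X\big)}m\ \ge\ \sigma^2\left(\frac{\pi^2}6\,P_X\Big(\frac n\varepsilon\le\ell(x)\le\varepsilon^2N\Big)-15\varepsilon\right).$$

Thus a range of sample sizes carries at least its share of $\pi^2\sigma^2/6$, the share being the fraction of inputs whose threshold lies well inside the range. Histograms show that this is sharp (Remark D.1).

For example, suppose that $p/C\le\ell(x)\le Cp$ for half of the inputs. Taking $\varepsilon=1/30$, we obtain a constant $c>0$ depending only on $C$ such that the following holds for large $p$. With probability at least $1-e^{-cp}$, the conditional excess risk exceeds $c\sigma^2$ at some sample size between $cp$ and $p/c$. No rank condition is needed.

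## 6 Quality of the Lower Bound

The area in Theorem 3 is attained exactly. We now show that it also determines how low the peak can be made. Let $P_X$ be nonatomic, assume (INT), and let $\mathrm{Var}(y\mid x)=\sigma^2$. Let $\mathcal F_p$ be the set of measurable maps $\mathcal X\to\mathbb R^p\setminus\{0\}$, and write $\mathcal E_\phi$ for the ridgeless noise error of $\phi\in\mathcal F_p$.

**Theorem 7 (Smallest possible peak).** *As $p\to\infty$,*
$$\inf_{\phi\in\mathcal F_p}\ \sup_{n\ge1}\ \mathcal E_\phi(n)=\frac{\pi^2\sigma^2}{6\log p}\left(1+O\Big(\frac{\log\log p}{\log p}\Big)\right).$$

The upper bound comes from a histogram whose cell probabilities follow a Zipf law. Its thresholds $\ell(x)$ are spread evenly on the logarithmic scale. Other cell probabilities give other profiles, and the area is the only constraint on them.

**Theorem 8 (Achievable profiles).** *Let $v:[0,1]\to(0,\infty)$ be continuous, and put $v(s):=v(1)$ for $s>1$. The following are equivalent:*

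*(a) There are $\phi_p\in\mathcal F_p$ such that, as $p\to\infty$ and uniformly in $n\ge1$,*
$$\mathcal E_{\phi_p}(n)\le(1+o(1))\,\frac{\sigma^2}{\log p}\,v\Big(\frac{\log n}{\log p}\Big).$$

*(b) $\int_0^1v(s)\,ds\ge\pi^2/6$.*

Theorem 7 shows that without a rank assumption, no lower bound of constant order can hold at a single sample size. Under full rank, (1) remains the stronger statement near $n=p$. Our results concern a fixed feature map and a growing sample. They do not restrict methods that change their features with $n$, such as the rate-optimal kernel sequences of Haas et al. (2023).

## A Overview

Appendix B collects standard facts about hat matrices. Appendix C proves the two-point inequality and the results of Section 4. Appendices D and E contain the proofs for Sections 5 and 6. Throughout, with $L$ computed from $n$ samples, we write
$$V_n(\lambda):=\mathbb E\|L(x)\|^2,\qquad\Phi_n(\lambda):=\mathbb E\Psi(h_n(\lambda)).$$
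The labels are independent given the inputs, so
$$\mathcal E(n,\lambda)=\mathbb E\sum_{i\le n}L_i(x)^2\,\mathrm{Var}(y_i\mid x_i)\ \ge\ \sigma^2V_n(\lambda),\tag{2}$$
with equality if (NOI) is an equality.

## B Matrix Algebra

**Lemma B.1.** *Fix $z,z_1,\dots,z_n\in\mathcal H$ and write $H=H_n(\lambda)$.*

*(a) Both $\|L(x)\|^2$ and $h_n(\lambda)$ are continuous and nonincreasing in $\lambda\in[0,\infty)$.*

*(b) Let $\lambda>0$ and $i\ne j$. Then $H_{ii}<1$ and $H_{ij}^2\le H_{ii}H_{jj}$. If sample $i$ is removed from the training set, then the weight of $y_j$ in the prediction at $z_i$ and the leverage of sample $j$ are, respectively,*
$$\frac{H_{ij}}{1-H_{ii}}\qquad\text{and}\qquad H_{jj}+\frac{H_{ij}^2}{1-H_{ii}} .$$

*(c) For $\lambda>0$ and $c\in\mathbb R^n$, we have $h_n(\lambda)\le\|c\|^2+\|z_1-Z_n^\top c\|^2/\lambda$.*

*Proof.* (a) Diagonalize $K_n$. The vector $Z_nz$ lies in the range of $K_n$, so only positive eigenvalues $\kappa$ contribute. They do so through the factors $(\kappa+\lambda)^{-2}$ and $\kappa/(\kappa+\lambda)$, respectively.

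(b) The first claims follow from $0\preceq H\prec I$. With $R=(S_n+\lambda)^{-1}$, we have $(K_n+\lambda)^{-1}Z_n=Z_nR$. Hence $L_j(x)=\langle z,Rz_j\rangle$ and $H_{ij}=\langle z_i,Rz_j\rangle$. By the Sherman–Morrison formula, removing sample $i$ replaces $R$ by
$$R'=R+\frac{(Rz_i)(Rz_i)^\top}{1-H_{ii}}.$$
The two stated quantities are $\langle z_i,R'z_j\rangle$ and $\langle z_j,R'z_j\rangle$.

(c) Put $v=Rz_1$ and $h=h_n(\lambda)$. Then $\|Z_nv\|^2+\lambda\|v\|^2=h$. By the Cauchy–Schwarz inequality,
$$h=\langle c,Z_nv\rangle+\langle z_1-Z_n^\top c,v\rangle\le\big(\|c\|^2+\|z_1-Z_n^\top c\|^2/\lambda\big)^{1/2}h^{1/2}.\qquad\square$$

## C Proofs for Section 4

### C.1 The two-point inequality

**Lemma C.1 (Properties of the potential).** *We have $\Psi(0)=0$, $\Psi'(0)=1$ and $\Psi(1)=\pi^2/6$. On $(0,\infty)$, the function $\Psi''$ is nondecreasing with values in $[1,2]$. In particular, $1\le\Psi'\le3$ and $h\le\Psi(h)\le\pi^2h/6$ on $[0,1]$. Finally,*
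$$\Psi\Big(\frac h{1-h}\Big)-\Psi(h)=\frac{h^2}{(1-h)^2}\qquad(0\le h<1).\tag{3}$$

*Proof.* For $h>0$, we have $\Psi(h)=\sum_{j\ge0}(1/h+j)^{-2}$. This gives the value of $\Psi(1)$, and an index shift gives (3). Using $a^{-2}=\int_0^\infty te^{-at}dt$, we also get
$$\Psi(h)=\int_0^\infty e^{-t/h}g(t)\,dt,\qquad g(t):=\frac t{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2 .$$
The function $g$ is convex, because $(r\coth r)''=2(r\coth r-1)/\sinh^2r\ge0$. It satisfies $g(0)=1$, $g'(0)=1/2$ and $g'(\infty)=1$, so $\int_0^\infty g''=1/2$. Two integrations by parts yield
$$\Psi(h)=h+\frac{h^2}2+\int_0^\infty h^2e^{-t/h}g''(t)\,dt .$$
Thus $\Psi'(0)=1$ and
$$\Psi''(h)=1+\int_0^\infty\chi(t/h)\,g''(t)\,dt,\qquad\chi(r):=(2+2r+r^2)e^{-r}.$$
Since $\chi'(r)=-r^2e^{-r}$, the function $\chi$ decreases from $2$ to $0$. This proves the claims on $\Psi''$. The bounds on $[0,1]$ follow by integration and convexity. $\square$

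**Lemma C.2 (Two-point inequality).** *Let $a,b\in[0,1)$ and $0\le u\le ab$. Then*
$$\Psi\Big(a+\frac u{1-b}\Big)-\Psi(a)+\Psi\Big(b+\frac u{1-a}\Big)-\Psi(b)\ \le\ \frac u{(1-a)^2}+\frac u{(1-b)^2}.\tag{4}$$
*Equality holds if and only if $u=0$, or $a=b$ and $u=ab$.*

*Proof.* **Step 1: Reduction to $u=ab$.** Both sides vanish at $u=0$. The left side is strictly convex in $u$ and the right side is linear. It therefore suffices to treat $0<a\le b$ and $u=ab$, and to show that equality then holds exactly for $a=b$.

Put $s=1/(1-a)$ and $t=1/(1-b)$, so that $1<s\le t$. Then $a+ut=at$ and $b+us=bs$. For $\xi>0$ and $r>1$, define the slope
$$D(\xi,r):=\frac{\Psi(\xi r)-\Psi(\xi)}{\xi r-\xi}=\int_0^1\Psi'\big(\xi+\theta\xi(r-1)\big)\,d\theta .$$
After division by $u$, inequality (4) reads
$$t\,D(a,t)+s\,D(b,s)\le s^2+t^2.\tag{5}$$

**Step 2: The case $a=b$.** Since $as-a=a^2s$, equation (3) gives $D(a,s)=s$. In the same way, $D(b,t)=t$. Hence (5) is an equality if $a=b$.

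**Step 3: The case $a<b$.** Now $s<t$. Let
$$\Delta(\xi):=D(\xi,t)-D(\xi,s)=\int_s^t\!\!\int_0^1\theta\,\xi\,\Psi''\big(\xi+\theta\xi(r-1)\big)\,d\theta\,dr .$$
Since $\Psi''$ is positive and nondecreasing, $\Delta(a)\le\Delta(b)$. Since $\Psi''\le2$, we have $\Delta(a)\le a(t-s)<t-s$. By Step 2, the left side of (5) equals
$$t\big(s+\Delta(a)\big)+s\big(t-\Delta(b)\big)\le2st+(t-s)\Delta(a)<2st+(t-s)^2=s^2+t^2.\qquad\square$$

### C.2 Proof of Theorem 3

By (2), it suffices to prove the statements for $V_m$ in place of $\mathcal E(m,\cdot)/\sigma^2$.

**Step 1: Adding one sample.** We claim that
$$\frac{V_m(\lambda)}m\ \ge\ \Phi_m(\lambda)-\Phi_{m+1}(\lambda)\qquad(m\ge1,\ \lambda\ge0).\tag{6}$$
We use only that the $m$ training vectors and the test vector are exchangeable. Label them $z_1,\dots,z_{m+1}$.

Let $\lambda>0$ and $H=H_{m+1}(\lambda)$, and put $a=H_{11}$, $b=H_{22}$ and $u=H_{12}^2$. Each of the $m$ training labels contributes equally to $V_m(\lambda)$, and any of the $m+1$ vectors may serve as the test vector. Lemma B.1(b) therefore gives
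$$\frac{V_m(\lambda)}m=\mathbb E\frac u{(1-a)^2}=\mathbb E\frac u{(1-b)^2},$$
$$\Phi_m(\lambda)=\mathbb E\Psi\Big(a+\frac u{1-b}\Big)=\mathbb E\Psi\Big(b+\frac u{1-a}\Big),\qquad\Phi_{m+1}(\lambda)=\mathbb E\Psi(a)=\mathbb E\Psi(b).$$
Taking expectations in (4) proves (6) for $\lambda>0$. The case $\lambda=0$ follows from Lemma B.1(a) and monotone convergence. Summing (6) over $m$ proves (I).

**Step 2: The leverage tends to zero if $\lambda>0$.** Fix $r>0$, and let $M_N$ be the number of $i\le N$ with $\|z_i-z_1\|\le r$. By (SEP), $z_1$ almost surely lies in the support of its distribution. Hence $M_N\to\infty$ almost surely. Apply Lemma B.1(c) with $c_i=1/M_N$ for these indices and $c_i=0$ for the others. This gives
$$h_N(\lambda)\le\frac1{M_N}+\frac{r^2}\lambda .$$
As $r$ is arbitrary, $h_N(\lambda)\to0$ almost surely, and so $\Phi_N(\lambda)\to0$. Thus (II) follows from (I) for $\lambda>0$.

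**Step 3: The ridgeless case.** For every $\lambda>0$, Lemma B.1(a) and Step 2 give
$$\sum_{m\ge n}\frac{V_m(0)}m\ge\sum_{m\ge n}\frac{V_m(\lambda)}m\ge\Phi_n(\lambda).$$
Letting $\lambda\downarrow0$ proves (II) for $\lambda=0$. If $z_1\ne0$, then $h_1(0)=1$, and (III) follows.

**Step 4: Histograms give equality.** Let $\lambda>0$. For features of histogram type, $H$ is block diagonal with one block per cell. A cell with $M$ samples gives a block with entries $\pm\|v_j\|^2/(M\|v_j\|^2+\lambda)$. So either $u=0$, or $a=b$ and $u=ab$. By Lemma C.2, (6) is an equality, and this persists for $\lambda\downarrow0$.

Moreover, $h_N(0)$ is the reciprocal of the number of samples in the cell of $z_1$, which tends to zero almost surely. Hence (I), (II) and (III) are equalities.

**Step 5: Only histograms give equality.** Let $\lambda=0$ and suppose that (III) is an equality. By (II) with $n=2$,
$$\frac{\pi^2}6\ge V_1+\Phi_2=\mathbb E\,Q,\qquad Q:=\frac12\left(\frac{\langle z_1,z_2\rangle^2}{\|z_1\|^4}+\frac{\langle z_1,z_2\rangle^2}{\|z_2\|^4}+\Psi(a)+\Psi(b)\right),$$
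where $a$ and $b$ are the diagonal entries of $H_2(0)$. There are two cases.

- If $z_1,z_2$ are linearly independent, then $a=b=1$. So $Q\ge\pi^2/6$, with equality only if $z_1\perp z_2$.
- If $z_2=\kappa z_1$ with $\kappa\ne0$, then $a=1/(1+\kappa^2)$ and $b=1-a$. Lemma C.2 with $u=ab$ reads $2\Psi(1)-\Psi(a)-\Psi(b)\le\kappa^{-2}+\kappa^2$. So $Q\ge\pi^2/6$, with equality only if $\kappa=\pm1$.

It follows that almost surely $z_1\perp z_2$ or $z_1=\pm z_2$. This condition defines a closed subset of $\mathcal H^2$, so it holds for every pair of points in the support of $z$. The nonzero points of the support are therefore, up to sign, an orthogonal family, which is countable by (SEP). $\square$

### C.3 Proofs of the corollaries

*Proof of Corollary 4.* The residual vector is obtained by applying the orthogonal projection $I-H_n(0)$ to the labels. By (NOI), its expected squared norm given the inputs is at least $\sigma^2(n-\mathrm{df}_n(0))$. The assumption thus implies $\mathbb Eh_n(0)\ge\delta$. Now use (II) and Jensen's inequality. $\square$

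*Proof of Corollary 5.* A uniformly random ordering of the data set is exchangeable, so (6) holds for $m<N$. We have $\Phi_1=\pi^2/6$ and $\Phi_N\le\frac{\pi^2}6\mathbb Eh_N$, and therefore
$$\sum_{m=1}^{N-1}\frac{V_m}m\ \ge\ \frac{\pi^2}6\Big(1-\frac{\mathbb E\operatorname{rank}Z_N}N\Big).\tag{7}$$
Here $\operatorname{rank}Z_N=r$, and $\widehat{\mathcal E}(m)\ge\sigma^2V_m$ as in (2). $\square$

The same argument proves (7) for i.i.d. features that are almost surely nonzero.

## D Proofs for Section 5

We use the inequality of McDiarmid (1989). If $G$ is a function of independent variables and changes by at most $c_i$ when the $i$-th variable is replaced, then $P(G\le\mathbb EG-t)\le\exp(-2t^2/\sum_ic_i^2)$. Combining it with eigenvalue interlacing, as in Step 4 below, is standard (e.g. Guntuboyina & Leeb, 2009).

*Proof of Theorem 6.* **Step 1: Whitening.** Almost surely, $z$ lies in the range of $\Sigma$. Restricting to this range and multiplying by $\Sigma^{-1/2}$ changes neither the function class nor $\ell$, up to null sets. We may thus assume $\Sigma=I$ and $\ell(x)=\|z\|^2$. Then
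$$V_m(\lambda)=\mathbb EU_m(\lambda),\qquad U_m(\lambda):=\operatorname{tr}\big(S_m(S_m+\lambda)^{-2}\big)\le\operatorname{tr}S_m^+\qquad(\lambda>0),$$
and $V_m(0)=\mathbb E\operatorname{tr}S_m^+$.

Let $\beta^*=\mathbb E\,yz$, and let $\hat\beta$ be the coefficient vector of $\hat f_m$. Let $\Pi=Z_m^+Z_m$ and $Y=(y_1,\dots,y_m)^\top$. The normal equations give $\Pi\hat\beta=Z_m^+Y$. Since $\langle\beta^*,\phi\rangle$ is the orthogonal projection of $f^*$ onto the function class,
$$\mathcal R(\hat f_m)\ge\|\hat\beta-\beta^*\|^2\ge\|Z_m^+Y-\Pi\beta^*\|^2 .$$
By (NOI), it follows that
$$\mathbb E\big(\mathcal R(\hat f_m)\mid X\big)\ge\sigma^2\operatorname{tr}S_m^+.\tag{8}$$
Together with (7), this proves (a). For (b), it suffices to bound
$$G:=\sum_{m=n}^{N-1}\frac{U_m(\lambda_m)}m,\qquad\lambda_m:=\varepsilon m,$$
from below. Let $\alpha$ be the probability of the event $n/\varepsilon\le\ell(x)\le\varepsilon^2N$. We may assume $\alpha>0$, as the claim is trivial otherwise. Then $\varepsilon N\ge n/\varepsilon^2\ge2n$.

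**Step 2: An area law for a growing ridge.** For $0<\lambda\le\lambda'$, we have
$$\mathrm{df}_m(\lambda)-\mathrm{df}_m(\lambda')=(\lambda'-\lambda)\operatorname{tr}\big(S_m(S_m+\lambda)^{-1}(S_m+\lambda')^{-1}\big)\le(\lambda'-\lambda)U_m(\lambda).$$
Since $h_m$ is nonincreasing in $\lambda$ and $\Psi'\le3$ on $[0,1]$, this implies
$$\Phi_m(\lambda_m)-\Phi_m(\lambda_{m+1})\le3\varepsilon\,\frac{V_m(\lambda_m)}m .$$
By (6) and Lemma B.1(a),
$$\Phi_m(\lambda_{m+1})-\Phi_{m+1}(\lambda_{m+1})\le\frac{V_m(\lambda_{m+1})}m\le\frac{V_m(\lambda_m)}m .$$
Adding the two inequalities and summing over $m$ gives
$$(1+3\varepsilon)\,\mathbb EG\ge\Phi_n(\lambda_n)-\Phi_N(\lambda_N).\tag{9}$$

**Step 3: The endpoints.** Write $\ell=\|z_1\|^2$. Lemma B.1(c) with $c=\frac{\ell}{\ell+\lambda_N}e_1$ gives $h_N(\lambda_N)\le\ell/(\ell+\varepsilon N)$.

If $\ell>0$, the Cauchy–Schwarz inequality gives $h_n(\lambda_n)\ge\ell^2/\langle z_1,(S_n+\lambda_n)z_1\rangle$. Given $z_1$, the denominator has mean $\ell^2+(n-1+\lambda_n)\ell\le\ell(\ell+2n)$. By Jensen's inequality, $\mathbb E(h_n(\lambda_n)\mid z_1)\ge\ell/(\ell+2n)$, which is also true if $\ell=0$. As $\Psi$ is increasing and convex,
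$$\Phi_n(\lambda_n)-\Phi_N(\lambda_N)\ge\mathbb E\left[\Psi\Big(\frac\ell{\ell+2n}\Big)-\Psi\Big(\frac\ell{\ell+\varepsilon N}\Big)\right].$$
The integrand is nonnegative because $\varepsilon N\ge2n$. If $n/\varepsilon\le\ell\le\varepsilon^2N$, it is at least $\Psi(1-2\varepsilon)-\Psi(\varepsilon)\ge\pi^2/6-9\varepsilon$. By (9),
$$\mathbb EG\ge\frac{\alpha\pi^2/6-9\varepsilon}{1+3\varepsilon}\ge\frac{\pi^2}6\alpha-14\varepsilon .$$

**Step 4: Concentration.** Let $F(t)=t/(t+\lambda)^2$, and let $\nu(t)$ be the number of eigenvalues of $S_m$ above $t$. Then
$$U_m(\lambda)=\int_0^\infty F'(t)\,\nu(t)\,dt,\qquad\int_0^\infty|F'(t)|\,dt=\frac1{2\lambda}.$$
By interlacing, $\nu(t)$ exceeds the corresponding count for $S_m-z_iz_i^\top$ by $0$ or $1$. Replacing $z_i$ thus changes $\nu$ by at most one, and $U_m(\lambda)$ by at most $1/(2\lambda)$. Only the terms with $m\ge i$ are affected, so $G$ changes by at most
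$$\sum_{m\ge\max\{i,n\}}\frac1{2\varepsilon m^2}\le\frac1{\varepsilon\max\{i,n\}}=:c_i .$$
Since $\sum_ic_i^2\le2/(\varepsilon^2n)$, we obtain $P(G\le\mathbb EG-\varepsilon)\le e^{-\varepsilon^4n}$. Together with Step 3 and (8), this proves (b). $\square$

**Remark D.1 (Sharpness).** For a histogram, $h_m$ is distributed as $1/(1+\mathrm{Bin}(m-1,1/\ell))$ given $\ell=\ell(x_1)$. Hence $\mathbb E(h_n\mid\ell)\le\ell/n$ and $P(h_N<1\mid\ell)\le N/\ell$. If (NOI) is an equality, the equality case of (I) gives
$$\sum_{m=n}^{N-1}\frac{\mathcal E(m)}m\le\frac{\pi^2}6\,\sigma^2\Big(P_X\big(\varepsilon n\le\ell(x)\le N/\varepsilon\big)+\varepsilon\Big).$$
This matches Theorem 6(b) up to terms of order $\varepsilon$ and the inputs whose thresholds lie near the ends of the range.

## E Proofs for Section 6

We may assume $\sigma^2=1$. Since $P_X$ is nonatomic, any positive $q_1,\dots,q_p$ with sum one are the cell probabilities of a histogram in $\mathcal F_p$. A cell with $k\ge1$ samples has prediction variance $1/k$, and an empty cell has variance zero. Thus
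$$\mathcal E(n)=\sum_jq_j^2\,\gamma_n(q_j),\qquad\gamma_n(q):=\sum_{k=1}^n\frac1k\binom nkq^{k-1}(1-q)^{n-k}.\tag{10}$$

**Lemma E.1.** *The function $\gamma_n$ is nonincreasing on $(0,1]$, and $q\gamma_n(q)\le\min\{nq,\,2/(nq)\}$. For every integer $J\ge1$ and every $0<c\le J$,*
$$\sum_{j\ge J}\Big(\frac cj\Big)^2\gamma_n\Big(\frac cj\Big)\le c\Big(1+\frac1J\Big)\frac{\pi^2}6 .$$

*Proof.* From $\binom nk=\frac nk\binom{n-1}{k-1}$, we get $\gamma_n(q)=n\,\mathbb E(1+\mathrm{Bin}(n-1,q))^{-2}$. Hence $\gamma_n$ is nonincreasing and at most $n$. Using $1/k\le2/(k+1)$, we also get
$$q\gamma_n(q)\le2\,\mathbb E(1+\mathrm{Bin}(n,q))^{-1}\le\frac2{nq}.$$
Each probability $P(\mathrm{Bin}(n-1,q)=k-1)$ has integral $1/n$ over $q\in[0,1]$. Therefore
$$\int_0^1\gamma_n(q)\,dq=\sum_{k=1}^n\frac1{k^2}\le\frac{\pi^2}6 .$$
Finally, by monotonicity,
$$\Big(\frac cj\Big)^2\gamma_n\Big(\frac cj\Big)=c\Big(1+\frac1j\Big)\Big(\frac cj-\frac c{j+1}\Big)\gamma_n\Big(\frac cj\Big)\le c\Big(1+\frac1J\Big)\int_{c/(j+1)}^{c/j}\gamma_n(q)\,dq .$$
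Summing over $j\ge J$ completes the proof. $\square$

*Proof of Theorems 7 and 8.* Let $p$ be large.

**Step 1: Lower bounds.** Put $N=\lceil p\log p\rceil$. By (7), every $\phi\in\mathcal F_p$ satisfies
$$\sum_{m<N}\frac{\mathcal E_\phi(m)}m\ge\frac{\pi^2}6\Big(1-\frac1{\log p}\Big).\tag{11}$$
Since $\sum_{m<N}1/m\le1+\log p+\log\log p$, the lower bound in Theorem 7 follows.

For $v$ as in Theorem 8, comparison with an integral and the substitution $s=\log m/\log p$ give
$$\frac1{\log p}\sum_{m<N}\frac1m\,v\Big(\frac{\log m}{\log p}\Big)\longrightarrow\int_0^1v(s)\,ds .$$
Together with (11), this proves (a) $\Rightarrow$ (b).

**Step 2: Construction.** Let $J=\lceil\log p\rceil$, and index the $p$ cells by $j=J,\dots,J+p-1$. Choose
$$q_j:=\frac1{Aj}\,v\Big(\frac{\log j}{\log p}\Big),$$
where $A$ makes the sum equal to one. As in Step 1, $A=(\int_0^1v+o(1))\log p$.

For $v\equiv1$, we have more precisely $A=\log p+O(\log\log p)$. Then (10) and Lemma E.1 with $c=1/A$ give
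$$\sup_n\mathcal E(n)\le\Big(1+\frac1J\Big)\frac{\pi^2}{6A}.$$
This completes the proof of Theorem 7.

**Step 3: General profiles.** Assume (b) and fix $\eta>0$. Since $\log v$ is uniformly continuous on $[0,\infty)$, there is $\delta>0$ such that $v(s')\le(1+\eta)v(s)$ whenever $|s-s'|\le\delta$. Given $n$, put
$$s=\frac{\log n}{\log p},\qquad c=\frac{v(s)}{(1+\eta)A}.$$
For large $p$, we have $c\le J$ for all $n$.

The cells with $np^{-\delta}\le j\le np^\delta$ satisfy $c/j\le q_j\le(1+\eta)^2c/j$. By Lemma E.1 and (b), their contribution to (10) is at most
$$(1+\eta)^4\,c\Big(1+\frac1J\Big)\frac{\pi^2}6\le\big((1+\eta)^3+o(1)\big)\frac{v(s)}{\log p}.$$
All other cells satisfy $\min\{nq_j,2/(nq_j)\}=O(p^{-\delta}\log p)$, because $v$ is bounded above and below. Their probabilities sum to at most one, so they contribute $O(p^{-\delta}\log p)=o(1/\log p)$. Both estimates are uniform in $n$. The histogram does not depend on $\eta$, so letting $\eta\downarrow0$ proves (a). $\square$
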